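# A Short Proof of the Regret Bound for Gaussian Process Pricing with Finite Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that sells a limited stock over repeated seasons has to set prices while it is still learning the demand. For this problem, Anand, Agrawal and Bodas proposed GP-Fin-Model-Based, which plans with a Gaussian Process (GP) model of demand. Their main theorem bounds its regret over $N$ seasons by the order of a sublinear term plus $N\theta$, where $\theta$ measures model misspecification. Their proof uses four lemmas and an external theorem on posterior contraction.

In this work, we give an elementary proof that needs no Bellman residuals and no convergence theorem. We show that $\theta$ has a positive lower bound, because the GP variance changes within three seasons while the demand law stays fixed. The theorem follows at once. It therefore holds as stated, but it does not certify that the algorithm learns. We also show that the contraction rate used in the original proof can fail for this algorithm, as can the explicit coefficient of $N\theta$ obtained there. When that rate does hold, a short coupling argument recovers the bound with a smaller coefficient.

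## 1. Introduction

In dynamic pricing with finite inventory, a seller revises its price as stock is depleted and the end of the season approaches. When demand is unknown, a natural strategy is to fit a model to past sales and to price as though the model were correct. GP-Fin-Model-Based, due to Anand, Agrawal and Bodas [1], does this with a GP. The main theorem of that paper [1, Theorem 2] states that its policy $\psi$ satisfies

$$
\mathrm{Regret}(\psi,N)\le O\Big(N^{1-\frac{\beta}{2\beta+1}}(\log N)^{\frac{\beta}{2\beta+1}}+N\theta\Big), \tag{1}
$$

where $\beta$ is the Hölder smoothness of the mean demand.

The proof in [1] passes from regret to Bellman residuals, then to value function errors, then to transition errors, and then to the uniform error of the posterior mean. It bounds this last error by a result of Yang, Bhattacharya and Pati [2]. Besides its length, this route has a gap. The result of [2] assumes independent uniformly distributed inputs, whereas the algorithm chooses prices greedily and may never leave a single price.

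In this work, we prove (1) under the assumptions of [1] without estimating the demand at all. Below, $C$ is the inventory, $T$ the season length and $p_h$ the highest price. Our contributions are the following.

- We prove (1) from one elementary lemma about the GP variance. The proof covers the re-estimation of hyperparameters after each season. (Theorem 1)
- We replace the four lemmas of [1] by one coupling argument. If the contraction rate invoked in [1] is granted, this gives a second proof of (1), in which the coefficient $(2T^3+T^2)p_hC$ improves to $Tp_hC$. (Theorem 2)
- We give instances with arbitrarily small $\theta$ and regret at least $0.85N$. Hence the stronger reading of (1), in which the coefficient of $N\theta$ is independent of the mean demand and the GP settings, is false. (Theorem 3)

Section 2 reviews earlier work and the GP formulas that we need. Section 3 describes the model and states the results. The proofs are in Appendix A, and Appendix A.1 alone establishes (1).

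## 2. Related Work and Preliminaries

### 2.1 Related Work

Den Boer and Zwart [3] study finite inventories over repeated seasons with parametric demand. They show that a slightly modified certainty equivalent policy has regret of order $\log^2 N$. Anand et al. [1] replace the parametric model by a GP. The model, the algorithm and the quantity $\theta$ used below are theirs, and we know of no other proof of (1).

Bounding the loss from planning in an inexact model is the purpose of the simulation lemma of Kearns and Singh [4]. Foster and Rakhlin [5] state it in terms of trajectory distributions, and Lobel and Parr [6] obtain a tight form by tracking the overlap of distributions. Our Theorem 2 applies this known argument, together with the comparison of two Gaussian kernels from [1].

It is also well known that greedy pricing can stop learning; see Harrison, Keskin and Zeevi [7] and den Boer and Zwart [8]. Theorem 3 borrows from [8] the idea of trapping the policy at the highest price. The additional point here is to do so while $\theta$ is small.

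### 2.2 Preliminaries on Gaussian Processes

We use a constant prior mean $\mu_0$, a noise variance $\lambda^2>0$ and the kernel $k(p,p')=\gamma^2e^{-(p-p')^2/(2l^2)}$. Given data $(x_i,y_i)_{i=1}^m$, put $\mathbf k(p)=(k(p,x_i))_i$ and $K=(k(x_i,x_j))_{i,j}+\lambda^2I$. The posterior mean and variance are [9]

$$
\mu(p)=\mu_0+\mathbf k(p)^TK^{-1}(y-\mu_0\mathbf 1),\qquad
\sigma^2(p)=\gamma^2+\varepsilon\lambda^2-g(p),\qquad
g(p)=\mathbf k(p)^TK^{-1}\mathbf k(p). \tag{2}
$$

Here $\varepsilon=0$ gives the latent variance, which is the formula displayed in [1]. The choice $\varepsilon=1$ gives the predictive variance, which is the one that a lower bound on $\lambda$ keeps away from zero, as in [1, Remark 2.1]. We allow both.

**Data at a single price.** Suppose that every $x_i$ equals $p_1$. Then $K$ has eigenvalue $u=\lambda^2+m\gamma^2$ on $\mathbf 1$ and eigenvalue $\lambda^2$ on $\mathbf 1^\perp$. Let $\bar y$ be the mean observation, $w=m\gamma^2/u$ and $r(p)=e^{-(p-p_1)^2/(2l^2)}$. Eq. (2) becomes

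$$
\mu(p)=\mu_0+w(\bar y-\mu_0)\,r(p),\qquad g(p)=w\gamma^2r(p)^2. \tag{3}
$$

The marginal likelihood is the density of $\mathcal N(\mu_0\mathbf 1,K)$ at $y$. (The display for it in [1] adds $\lambda^2I$ twice, which we treat as a misprint.) Up to an additive constant, minus twice its logarithm is

$$
\Big[\frac{m(\bar y-\mu_0)^2}{u}+\log u\Big]+\Big[\frac{\sum_i(y_i-\bar y)^2}{\lambda^2}+(m-1)\log\lambda^2\Big]. \tag{4}
$$

Minimizing the first bracket over $u\ge\lambda^2$ shows that every maximizer of the likelihood satisfies

$$
\gamma^2=\max\{0,\ (\bar y-\mu_0)^2-\lambda^2/m\}. \tag{5}
$$

**The space $\mathcal H_k$.** Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$ on a compact interval. We use two textbook facts [10, Chapter 4].

- **(F1)** No element of $\mathcal H_k$ equals a nonzero constant on a subinterval. Indeed, each element extends to a real analytic function on $\mathbb R$ that vanishes at infinity.
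- **(F2)** Closed balls of $\mathcal H_k$ are compact in the supremum norm.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

## 3. Finite Inventory Setting

### 3.1 Problem Formulation

There are $N$ seasons of $T\ge1$ periods, and each season opens with $C\ge1$ units. Prices lie in $[p_l,p_h]$, where $0<p_l<p_h$. Posting $p$ generates a fresh copy of a nonnegative integer demand $D(p)$ with mean $h(p)$. With $s$ units in stock, the firm sells $q=\min(s,D(p))$ units and earns $pq$. The law of $q$ is denoted by $P(\cdot\mid s,p)$.

Let $V^*(C,1)$ be the optimal expected revenue of one season, and let $r_t^n$ be the revenue in period $t$ of season $n$. Then

$$
\mathrm{Regret}(\psi,N)=N\,V^*(C,1)-\sum_{n=1}^N\sum_{t=1}^T\mathbb E_\psi[r_t^n].
$$

At most $C$ units are sold in a season, so the revenue of a whole season lies in $[0,R_{\max}]$, where $R_{\max}=p_hC$.

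### 3.2 The GP-Fin-Model-Based Algorithm

We recall [1, Algorithm 3]. Its inputs are one observation $(p_1,d_1)$, the prior mean $\mu_0$ and initial hyperparameters $\gamma_1,l_1,\lambda_1>0$. Before season $n$, it computes $\mu_n$ and $\sigma_n$ by Eq. (2), using the initial observation and all earlier pairs of price and sales.

Let $\widehat P_n(\cdot\mid s,p)$ be the law of a $\mathcal N(\mu_n(p),\sigma_n^2(p))$ variable rounded to the nearest element of $\{0,\dots,s\}$. The algorithm follows a policy $\psi_n$ that is optimal under $\widehat P_n$ until the season ends or the stock runs out. It then refits $(\gamma,l,\lambda)$ by maximizing the marginal likelihood, possibly subject to a noise floor $\lambda\ge\lambda_{\min}$. Theorems 1 and 2 also hold if the hyperparameters are kept fixed.

As in [1], the maximizers that the algorithm calls for are taken to exist. Ties are broken by a fixed rule, so that prices and posteriors are determined by past sales. The inputs and conventions above are called the *GP settings*.

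### 3.3 Regret Analysis of GP-Fin-Model-Based

Define $\widetilde P_n$ in the same way as $\widehat P_n$, with $h$ in place of $\mu_n$, and put

$$
\theta_n=\sup_{0\le s\le C,\ p\in[p_l,p_h]}\big\|\widetilde P_n(\cdot\mid s,p)-P(\cdot\mid s,p)\big\|_1,
\qquad
\theta=\max_{n\le N}\mathbb E[\theta_n].
$$

In [1] the index $n$ is suppressed, and a single number $\theta$ bounds $\theta_n$ in every season. Our $\theta$ is at most any such number, so our upper bounds hold for that number as well. The two assumptions of [1] are as follows.

**Assumption 1.** For some $\beta>0$ and a squared exponential kernel $k$, we have $h\in C^\beta([p_l,p_h])\cap\mathcal H_k$.

**Assumption 2.** There is $\sigma_{\min}>0$ such that $\sigma_n(p)\ge\sigma_{\min}$ for all seasons, prices and sales histories.

**Theorem 1 (Regret of GP-Fin-Model-Based).** *Suppose that Assumptions 1 and 2 hold, and let $B\ge\|h\|_{\mathcal H_k}$. There is a constant $\theta_*>0$, depending only on $C,T,p_l,p_h,k,B$ and the GP settings, such that for all $N\ge3$,*

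$$
\theta\ge\theta_*\qquad\text{and}\qquad \mathrm{Regret}(\psi,N)\le\frac{R_{\max}}{\theta_*}\,N\theta .
$$

*In particular, (1) holds for every $\beta>0$.*

The proof is in Appendix A.1.

**Remark 1.1 (Meaning of the bound).** The constant does not depend on $N$ or $\theta$. It is the same for all demand laws whose mean has norm at most $B$. However, the term $N\theta$ is always linear in $N$, so the sublinear term in (1) is redundant.

The next result is the quantitative part of the argument in [1], with a shorter proof and a smaller coefficient.

**Theorem 2 (Regret in terms of estimation error).** *Under Assumption 2,*

$$
\mathrm{Regret}(\psi,N)\le TR_{\max}\Big(\frac1{\sigma_{\min}}\sum_{n=1}^N\mathbb E\|\mu_n-h\|_\infty+N\theta\Big). \tag{6}
$$

*Put $\alpha=\beta/(2\beta+1)$. If in addition*

$$
\mathbb E\|\mu_n-h\|_\infty=O\big((\log(n+1)/n)^{\alpha}\big), \tag{7}
$$

*then $\mathrm{Regret}(\psi,N)\le O(N^{1-\alpha}(\log N)^\alpha)+TR_{\max}N\theta$.*

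The proof is in Appendix A.2. For fixed $T$, the rate in (7) is the one that [1] imports from [2, Corollary 2.1]. With it, the appendix of [1] arrives at a regret of at most $(2T^3+T^2)R_{\max}N\theta+o(N)$. Neither (7) nor this conclusion follows from Assumptions 1 and 2.

**Theorem 3 (Linear regret with small misspecification).** *Let $C=T=1$ and $[p_l,p_h]=[3,4]$. For every $L\ge20$, there are a demand law and GP settings, with $\varepsilon=1$ and refitted hyperparameters, that satisfy Assumptions 1 and 2 with $\sigma_{\min}=1$ and for which*

$$
\theta\le\frac1{4L^2}\qquad\text{and}\qquad\mathrm{Regret}(\psi,N)\ge0.85\,N\qquad\text{for all }N\ge1 .
$$

The proof is in Appendix A.3.

**Remark 3.1 (Dependence of the constant).** It follows that the coefficient of $N\theta$ in (1) cannot be a function of $C,T,p_l,p_h$ and $\sigma_{\min}$ alone, whatever constant multiplies the sublinear term. Some dependence on the mean demand or the GP settings, as in Theorem 1, is necessary.

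## 4. Conclusion and Future Work

The bound (1) has an elementary explanation: one fixed demand law cannot be arbitrarily close to Gaussian models with two different variances. A guarantee of learning needs more, such as the estimate (7), which greedy pricing does not supply. A natural next step is to add price exploration and a correction for censored sales to the algorithm, and to ask whether (7) then holds.

## Appendix A. Finite Inventory

### A.1 Proof of Theorem 1

Since $\mathrm{Regret}(\psi,N)\le NR_{\max}$, it suffices to prove that $\theta\ge\theta_*$.

Consider three sales histories of the first two seasons. In each of them, nothing is sold before period $T$ of either season. The sales in the two final periods are $(0,0)$, $(1,0)$ and $(1,1)$ respectively. By Lemma 1 below, on one of these histories, say $\omega$, the functions $\sigma_3$ and $\sigma_1$ differ.

By continuity they differ throughout a subinterval, and by (F1) this subinterval contains a price with $h(p)\ne\frac12$. Since $\widetilde P_n(0\mid1,p)=\Phi\big((\frac12-h(p))/\sigma_n(p)\big)$, we obtain

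$$
\Delta:=\max_p\big|\widetilde P_3(0\mid1,p)-\widetilde P_1(0\mid1,p)\big|>0,
$$

where $\widetilde P_3$ is evaluated on $\omega$. Continuity in $p$ also gives

$$
\rho:=\min_p\ \min_{q\in\{0,1\}}\widetilde P_1(q\mid C,p)>0 .
$$

We claim that

$$
\theta\ge\frac\Delta2\Big(\frac\rho2\Big)^{2T}. \tag{8}
$$

The number $\theta_1$ is deterministic and $\Delta,\rho\le1$, so (8) holds if $\theta_1\ge\min(\Delta,\rho)/2$. Suppose instead that $\theta_1<\min(\Delta,\rho)/2$. Each of the $2T$ periods of $\omega$ starts with $C$ units, so its outcome has true conditional probability at least $\rho-\theta_1\ge\rho/2$. Hence $\omega$ has probability at least $(\rho/2)^{2T}$. On $\omega$, the triangle inequality gives $\theta_3\ge\Delta-\theta_1\ge\Delta/2$. Now (8) follows from $\theta\ge\mathbb E[\theta_3]$.

Finally, the choice of $\omega$ does not involve the demand law. The right side of (8) therefore depends on that law only through $h$. It is positive for every $h\in\mathcal H_k$ and continuous in the supremum norm. By (F2), it has a positive minimum $\theta_*$ over $\|h\|_{\mathcal H_k}\le B$. ∎

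**Lemma 1.** *On at least one of the three histories above, $\sigma_3$ and $\sigma_1$ are different functions on $[p_l,p_h]$.*

*Proof.* The three histories give data sets of the same size $m=2T+1$, with three distinct means $\bar y$. By Eq. (3),

$$
\sigma_1^2(p)=S-b\,e^{-(p-p_1)^2/l_1^2},\qquad S=\gamma_1^2+\varepsilon\lambda_1^2,\qquad b=\frac{\gamma_1^4}{\gamma_1^2+\lambda_1^2}>0 .
$$

Suppose that $\sigma_3=\sigma_1$ on one of the histories, and let $(\gamma,l,\lambda)$ be its hyperparameters in season 3. Both variances are analytic in $p$, so they agree on $\mathbb R$. Letting $p\to\infty$ in Eq. (2) gives $\gamma^2+\varepsilon\lambda^2=S$. Hence $g(p)=b\,e^{-(p-p_1)^2/l_1^2}$, and in particular $\gamma>0$.

Since $K^{-1}$ is positive definite, $\|\mathbf k(p)\|_2^2/g(p)$ lies between two positive constants on $\mathbb R$. The same is then true of

$$
\sum_{i=1}^m\exp\Big(\frac{(p-p_1)^2}{l_1^2}-\frac{(p-x_i)^2}{l^2}\Big).
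$$

If $l\ne l_1$, this sum tends to $0$ or $\infty$ as $p\to\infty$. So $l=l_1$, and the $i$-th exponent is affine in $p$ with slope $2(x_i-p_1)/l^2$. Boundedness on $\mathbb R$ forces $x_i=p_1$ for every $i$. Eq. (3) now applies and gives

$$
\gamma^2+\varepsilon\lambda^2=S,\qquad \frac{\gamma^2}{1+\lambda^2/(m\gamma^2)}=b. \tag{9}
$$

If the hyperparameters are kept fixed, the second equation contradicts $m>1$.

If they are refitted, note that (9) has at most one positive solution $(\gamma^2,\lambda^2)$. Indeed, the fraction is strictly increasing in $\gamma^2$ and strictly decreasing in $\lambda^2$, so it is strictly monotone along the line given by the first equation. By Eq. (5), $(\bar y-\mu_0)^2=\gamma^2+\lambda^2/m$. This leaves at most two possible values of $\bar y$, so $\sigma_3=\sigma_1$ cannot hold on all three histories. ∎

### A.2 Proof of Theorem 2

Condition on the first $n-1$ seasons, and let $\delta_n=\sup_{s,p}\|\widehat P_n(\cdot\mid s,p)-P(\cdot\mid s,p)\|_1$. For a one-season policy $\pi$, let $J(\pi)$ and $\widehat J(\pi)$ be its expected revenues under $P$ and $\widehat P_n$.

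Run $\pi$ under both kernels, coupling the sales maximally for as long as the two runs agree. They separate in any given period with probability at most $\delta_n/2$. Both revenues lie in $[0,R_{\max}]$, so $|J(\pi)-\widehat J(\pi)|\le TR_{\max}\delta_n/2$. Apply this to $\psi_n$ and to a policy $\psi^*$ that is optimal under $P$. Since $\widehat J(\psi^*)\le\widehat J(\psi_n)$, we get

$$
V^*(C,1)-J(\psi_n)\le TR_{\max}\,\delta_n .
$$

Next, $\int|\phi(z-a)-\phi(z)|\,dz\le|a|\int|\phi'|\le|a|$ for every real $a$, and rounding cannot increase an $L^1$ distance. Taking $a=(\mu_n(p)-h(p))/\sigma_n(p)$ and passing through $\widetilde P_n$ gives

$$
\delta_n\le\frac{\|\mu_n-h\|_\infty}{\sigma_{\min}}+\theta_n .
$$

Taking expectations and summing over $n$ proves (6). The last assertion follows from $\sum_{n\le N}n^{-\alpha}\le N^{1-\alpha}/(1-\alpha)$. ∎

### A.3 Proof of Theorem 3

**The instance.** Take $\mu_0=0$, $(p_1,d_1)=(4,1)$, $\gamma_1=1$, $l_1^2=1/8$ and $\lambda_1=\lambda_{\min}=L$. Put

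$$
h(p)=3Le^{-4(p-3)^2},\qquad f(p)=\Phi\Big(\frac{h(p)-1/2}{L}\Big).
$$

Then $h=3L\,k(\cdot,3)$ for the initial kernel, so Assumption 1 holds. Assumption 2 holds because $\sigma_n\ge L$. Also $h\ge60e^{-4}>1$ on $[3,4]$.

Let $D(p)=0$ with probability $1-f(p)$. Otherwise, let $D(p)$ be an unbiased random rounding of $h(p)/f(p)>1$ to an adjacent integer. Then $\mathbb E[D(p)]=h(p)$ and $P(1\mid1,p)=f(p)$.

**The policy always posts the price 4.** We argue by induction on the season. Suppose that all $n$ observations available before season $n$ are at price 4. Their values lie in $\{0,1\}$. We first check that

$$
\lambda=L,\qquad \gamma^2\le\bar y\le1. \tag{10}
$$

For $n=1$ this holds by construction. For $n\ge2$ we have $\sum_i(y_i-\bar y)^2\le n/4\le n-1$, so the second bracket in (4) is strictly increasing for $\lambda>1$. Lowering $\lambda$ to $L$ with $u$ held fixed is feasible, so every maximizer has $\lambda=L$. Eq. (5) then gives $\gamma^2\le\bar y^2\le\bar y$.

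Put $S=L^2+\gamma^2$. By Eq. (3), the algorithm maximizes $p\,\Phi(z(r(p)))$, where

$$
z(r)=\frac{w\bar y\,r-1/2}{(S-w\gamma^2r^2)^{1/2}},\qquad
z'(r)=\frac{w\,(\bar yS-\gamma^2r/2)}{(S-w\gamma^2r^2)^{3/2}} .
$$

By (10), $z'\ge0$ on $[0,1]$. For every length-scale, $r(p)$ increases on $[3,4]$. The objective is thus strictly increasing in $p$, and the algorithm posts 4 again.

**The regret.** Compared with posting the price 3, each season loses

$$
3f(3)-4f(4)\ge3\Phi(2.9)-4\Phi(0.06)\ge3(0.99)-4(0.53)=0.85 .
$$

**The misspecification.** By (10), $L^2\le\sigma_n^2(p)\le L^2+1$. For any real $a$, the derivative of $\Phi(a/\sigma)$ with respect to $\log\sigma$ has absolute value at most $\max_x|x|\phi(x)<1/4$. Hence, on every history,

$$
\theta_n\le2\cdot\frac14\cdot\frac12\log\Big(1+\frac1{L^2}\Big)\le\frac1{4L^2}.
$$

This proves the theorem. ∎

In this instance $\mu_n\le1$ and $h(3)=3L$, so (7) fails. It can also fail without censoring. Keep the same GP settings and take Bernoulli demand with mean $h(p)=e^{-4(p-3)^2}$. The induction above holds on every sales history, so the price stays at 4. By Eq. (3), $\mu_n$ is nondecreasing on $[3,4]$, and therefore $\|\mu_n-h\|_\infty\ge(1-e^{-4})/2$ for all $n$.
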